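# SEQUENTIAL SEARCH WITH CELL-DEPENDENT DISCOUNTS: A SHORT PROOF OF SWEAT'S THEOREM

Claude

*Autonomous unpublished manuscript*

**0. Summary.** One of $R$ cells contains a stationary object. An inspection of cell $i$ detects the object, if it is there, with probability $p(i)$, and multiplies all later income by $\beta_i$, where $0\le\beta_i<1$. Sweat proved that the expected income is maximized by always inspecting a cell with the largest ratio

$$\frac{p(i)s(i)}{1-\beta_i},$$

where $s$ is the current conditional distribution of the object's location. We give a proof which consists of computing one probability and making two comparisons. Each cell is assigned a random variable which does not depend on the strategy. Every strategy selects one of these variables and earns the mean of its selection, and Sweat's rule always selects the largest. The resulting formula for the value also gives its limit as any set of the discounts tends to one.

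**1. Introduction.** The discount $\beta_i$ may be read as the probability that the searcher survives an inspection of cell $i$. The problem is then to maximize the chance of finding the object. Its solution by the ratio rule above is the main result (Theorem 2) of Sweat [11]. His proof moves one inspection to the front of a search sequence, shows that the rest of the sequence still follows the rule, and adds up inequalities over the intervening days. He thereby verifies a functional equation, for whose theory he refers to an earlier paper.

Three other approaches to rules of this kind are known. The first is the interchange of adjacent terms, which solves the quiz show problem of Kadane [5]. Kadane and Simon [6] and Kelly [7] give common frameworks for such search and sequencing problems. Interchange is quick for a finite list. Here the sequence is infinite and may put off an inspection forever, so the local calculation must be followed by a rearrangement argument and by truncation or compactness.

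The second approach, for finite lists of unreliable jobs, is that of Agnetis, Detti, Pranzo and Sodhi [1]; see also [13, Sections 2.2 and 3]. The payoff is written as a sum of ratios weighted by probabilities of failure, and this linear function is maximized over a polymatroid.

The third is to treat each cell as an arm of a bandit and use the index theorem of Gittins [4]. Weber's proof [12] of that theorem bounds every strategy by a quantity which the index rule attains. Dumitriu, Tetali and Winkler [3] adapted it to Markov chains which are played until one terminates. Kleinberg, Waggoner and Weyl [8] treated Weitzman's search problem by a bound in the form of an expected maximum, and versions with many stages appear in [2] and [9]. These arguments define the index by an auxiliary stopping problem, and need a lemma relating the true income to an income expressed through indices.

Our proof is closest to the last group, from which it takes the idea of an expected maximum attained outcome by outcome. If a fatal inspection is regarded as termination, our variables $Z_j$ are the "surrogate values" of Scully and Terenin [9, Appendix A], and our value formula is an instance of that theory. The equality in (5) below is the counterpart of the weighted sum in [1] and [13]. The reading of an index as income per unit probability of termination is found in Sonin [10].

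What we add is a direct argument. Once the fatal inspection of each cell is drawn in advance, the payoff series is, term by term, the expectation that is needed. The proof uses no interchange, induction, truncation, functional equation, polymatroid or stopping problem, and it relies on none of the results just cited.

For finitely many cells, with $0\le p(i)\le1$ and $0\le\beta_i<1$, we prove these statements.

(i) The ratio rule is optimal, however ties are broken, and the value is the expected maximum of $R$ independent variables (Theorem 1). Every optimal sequence follows the rule for as long as its accumulated discount factor is positive.

(ii) The value is the unique bounded solution of Sweat's functional equation (Theorem 2), and it has the limit he found when some of the discounts tend to one (Theorem 3).

Part (ii) recovers the remaining theorems of [11]. It is not used in proving (i).

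**2. Model.** The object is in cell $j$ with probability $s(j)$, $j=1,\dots,R$. Given that it is there, inspections of $j$ succeed independently with probability $p(j)$, and inspections of other cells fail. Put $q(j)=1-p(j)$. We allow $s(j)$ and $p(j)$ to be $0$ or $1$, we assume $0\le\beta_j<1$, and we set $0^0=1$.

Until the search ends, the searcher observes only failures. A strategy is therefore a sequence $\chi=(i(1),i(2),\dots)$ of cells, one for each day. Let $N_k(j)$ be the number of occurrences of $j$ among $i(1),\dots,i(k-1)$. A discovery on day $k$ is worth $D_k=\prod_j\beta_j^{N_k(j)}$, so the payoff is

$$H(\chi,s)=\sum_{k=1}^\infty D_k\,s(i(k))\,p(i(k))\,q(i(k))^{N_k(i(k))}. \tag{1}$$

The value is $V(s)=\sup_\chi H(\chi,s)$, which lies in $[0,1]$. A searcher who randomizes may toss all his coins beforehand, so his payoff is an average of payoffs (1). A sequence which attains $V(s)$ is thus optimal among randomized strategies too, and so is any mixture of such sequences.

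The first $k-1$ inspections all fail with probability $F_k=\sum_j s(j)q(j)^{N_k(j)}$. If $F_k>0$, the conditional location distribution on day $k$ is $s_k(j)=s(j)q(j)^{N_k(j)}/F_k$. Define

$$r_j(m)=\frac{s(j)p(j)q(j)^m}{1-\beta_j},\qquad m=0,1,2,\dots, \tag{2}$$

and note that $r_j$ is nonincreasing. Sweat's ratio $p(j)s_k(j)/(1-\beta_j)$ equals $r_j(N_k(j))/F_k$. His rule for day $k$ is therefore

$$r_{i(k)}\big(N_k(i(k))\big)\ \ge\ r_j\big(N_k(j)\big)\qquad\text{for all } j. \tag{3}$$

If $F_k=0$, both sides vanish and every choice satisfies (3).

**3. The solution.** Let $G_1,\dots,G_R$ be independent geometric variables with $P(G_j\ge m)=\beta_j^m$ for $m=0,1,2,\dots$, and put $Z_j=r_j(G_j)$.

THEOREM 1. *Every strategy which satisfies* (3) *on each day is optimal, and*

$$V(s)=E\max_j Z_j. \tag{4}$$

PROOF. Call the $(G_j+1)$st inspection of cell $j$ *fatal*. Take any sequence $\chi$ and run through it without regard to the object. Let $T\le 1+\sum_j G_j$ be the day of the first fatal inspection, and let $I=i(T)$.

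Writing $i=i(k)$, we have $T=k$ exactly when

$$G_i=N_k(i)\qquad\text{and}\qquad G_j\ge N_k(j)\quad\text{for all } j\ne i.$$

This event has probability $(1-\beta_i)D_k$, and on it $Z_I=r_i(N_k(i))$. The product of these two numbers is the $k$th term of (1). Hence

$$H(\chi,s)=EZ_I\le E\max_j Z_j, \tag{5}$$

and the right side does not depend on $\chi$. If $\chi$ satisfies (3), then for every $j$

$$Z_I=r_I(N_T(I))\ \ge\ r_j(N_T(j))\ \ge\ r_j(G_j)=Z_j,$$

the second inequality holding because $N_T(j)\le G_j$. So equality holds in (5). ∎

This completes the proof of Sweat's main theorem. The same argument identifies all the optimal sequences.

COROLLARY. *A sequence $\chi$ is optimal if and only if it satisfies* (3) *on every day $k$ with $D_k>0$.*

PROOF. We used (3) only on day $T$, and $P(T=k)=0$ when $D_k=0$. This proves sufficiency. Now suppose that (3) fails on a day $k$ with $D_k>0$. The event that $G_j=N_k(j)$ for all $j$ has probability $D_k\prod_j(1-\beta_j)>0$. On it, $T=k$ and $Z_I<\max_jZ_j$. The $Z_j$ are bounded, so the inequality in (5) is strict. ∎

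For completeness we also prove Theorem 1 of [11], by the standard contraction argument. Let $s^i$ be the location distribution after one failure in cell $i$, with $s^i=s$ if such a failure is impossible. For a bounded function $g$ of the location distribution, put

$$(Ug)(s)=\max_i\big\{p(i)s(i)+\beta_i[1-p(i)s(i)]\,g(s^i)\big\}.$$

THEOREM 2.

(i) *$V$ is the only bounded solution of $g=Ug$, and $U^ng\to V$ uniformly for every bounded $g$.*

(ii) *After $k-1$ failures with $F_k>0$, the largest conditional expected income is $D_kV(s_k)$.*

(iii) *A strategy is optimal if it always chooses a cell attaining the maximum in $UV$ at the current location distribution.*

PROOF. Let $i=i(1)$ and $\chi'=(i(2),i(3),\dots)$. Separating the first term of (1) gives

$$H(\chi,s)=p(i)s(i)+\beta_i[1-p(i)s(i)]\,H(\chi',s^i). \tag{6}$$

Taking the supremum over $\chi'$ and $i$ yields $V=UV$. Put $b=\max_j\beta_j<1$. In the supremum norm $\|Ug-Uh\|\le b\|g-h\|$, so $\|U^ng-V\|\le b^n\|g-V\|$. This proves (i).

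The terms of (1) from day $k$ onward sum to $F_kD_kH((i(k),i(k+1),\dots),s_k)$, which gives (ii).

For a strategy as in (iii), equation (6) gives $V(s)-H(\chi,s)\le b\,[V(s^i)-H(\chi',s^i)]$. Repeating the step shows that $V(s)-H(\chi,s)\le b^n$ for every $n$. ∎

**4. Behavior of $V$ as discounts tend to one.** Write $V_\beta$ for the value with discounts $\beta=(\beta_1,\dots,\beta_R)$. Number the cells so that the discounts which will tend to one are $\beta_1,\dots,\beta_c$. Put $M_i=\max_{j>i}Z_j$ for $0\le i<R$, and $M_R=0$.

LEMMA. *For all $\beta\in[0,1)^R$,*

$$0\ \le\ \sum_{i=1}^c\frac{s(i)p(i)}{1-\beta_iq(i)}+EM_c-V_\beta(s)\ \le\ \sum_{i=1}^c\frac{\sqrt{s(i)p(i)(1-\beta_i)}}{1-\beta_i\sqrt{q(i)}}.$$

PROOF. Summing geometric series, we find

$$EZ_i=\frac{s(i)p(i)}{1-\beta_iq(i)},\qquad E\sqrt{Z_i}=\frac{\sqrt{s(i)p(i)(1-\beta_i)}}{1-\beta_i\sqrt{q(i)}}.$$

Since $M_{i-1}=\max(Z_i,M_i)$,

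$$0\le Z_i+M_i-M_{i-1}=\min(Z_i,M_i)\le\sqrt{Z_i}\,\sqrt{M_i}.$$

The last two factors are independent. By (4), $EM_0=V_\beta(s)\le1$, so $E\sqrt{M_i}\le\sqrt{EM_0}\le1$. Take expectations and sum over $i=1,\dots,c$. ∎

Let $\sigma=\sum_{j>c}s(j)$, $\alpha=(\beta_{c+1},\dots,\beta_R)$ and $\tilde s=(s(c+1),\dots,s(R))/\sigma$. Let $V_\alpha(\tilde s)$ be the value of the problem on the cells $c+1,\dots,R$ alone. If $\sigma=0$, read $\sigma V_\alpha(\tilde s)$ as zero.

THEOREM 3. *As $\beta_1,\dots,\beta_c$ tend to one from below, with $s$, $p$ and $\alpha$ fixed,*

$$V_\beta(s)\ \longrightarrow\sum_{i\le c,\ p(i)>0}s(i)\ +\ \sigma V_\alpha(\tilde s).$$

PROOF. Each $Z_j$ is proportional to $s(j)$, so (4) applied to the cells $c+1,\dots,R$ gives $EM_c=\sigma V_\alpha(\tilde s)$. A cell with $p(i)=0$ contributes nothing to either sum in the lemma. For a cell with $p(i)>0$, the term in the first sum tends to $s(i)$ and the term in the second tends to $0$. ∎

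**5. An example.** We evaluate the two-cell example of [11] directly from (4). Let $s=(x,1-x)$ with $0<x<1$, and let $p=(\tfrac12,1)$. Then $r_1(m)=x2^{-m-1}/(1-\beta_1)$. The variable $Z_2$ equals $z=(1-x)/(1-\beta_2)$ with probability $1-\beta_2$, and is zero otherwise.

Let $n$ be the least integer $m\ge0$ with $r_1(m)\le z$. By Theorem 1 it is optimal to make $n$ inspections of cell 1, then one of cell 2, and then to stay in cell 1. Since $Z_1>z$ exactly when $G_1<n$,

$$\begin{aligned}
V(s)&=\beta_2\,EZ_1+(1-\beta_2)\,E\max(Z_1,z)\\
&=\frac{\beta_2x}{2-\beta_1}+(1-\beta_2)\left[\frac{x\,\big(1-(\beta_1/2)^n\big)}{2-\beta_1}+\beta_1^nz\right]\\
&=\frac{x\,\big[1-(1-\beta_2)(\beta_1/2)^n\big]}{2-\beta_1}+\beta_1^n(1-x).
\end{aligned}$$

The cases $n=0$ and $n\ge1$ are the two expressions which Sweat obtained from the functional equation.
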